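# Natural Experiments with a Shortlist of Propensity Scores: Exact Unbiasedness at Nearly No Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators with split training are exactly unbiased for a finite-population treatment effect, provided the propensity scores are known. In a natural experiment they rarely are. We ask whether it is enough to know a list of $M$ propensity vectors that contains the true one. Surprisingly, it is, even when the data cannot tell the candidates apart and $M$ is nearly the number of observations. For every list with scores bounded away from 0 and 1, we set aside $\tilde O(M/\epsilon)$ observations, chosen from the list alone. We then estimate the effect on all the others with zero bias, under every candidate and for all outcomes. The variance is at most that of the doubly robust estimator that knows the true scores, plus a correction that vanishes with $\epsilon$. We prove that the number of observations set aside is optimal in $M$ and $\epsilon$, up to logarithmic factors. The main tool is an entropy bound for tensors of low rank, which controls an otherwise arbitrarily ill-conditioned system of unbiasedness equations.

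## 1 Introduction

We study unbiased estimation of treatment effects when the analyst is unsure how treatments were assigned. Witter and Musco [WM24] analyze doubly robust estimators with split training. They show that these estimators are unbiased for arbitrary fixed outcomes, compute the exact variance, and use it to design the Double-Double training loss. Their theorem requires the exact propensity scores. Their experiments use estimated scores and find that Double-Double is sensitive to errors in them.

The requirement looks unavoidable. Even if all observations share one unknown propensity $p$, an unbiased treatment effect estimator yields an unbiased estimator of $1/p$. No such estimator exists, because every expectation is a polynomial in $p$. However, this argument only rules out being unbiased at very many values of $p$. It leaves open the following question.

> *Under how many propensity vectors can one estimator be exactly unbiased, and what does this cost?*

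### 1.1 A Shortlist of Assignment Rules

Suppose a nonprofit offered its program through a lottery weighted by need. The analyst knows the scoring formulas and budgets that were considered, but not which combination was used. Each combination gives a candidate vector of propensity scores.

The obvious approach is to plug in the candidate that best fits the assignments. Consider just two candidates, one with all scores $1/2$ and one with all scores $1/2-1/\sqrt n$. The wrong one is chosen with constant probability, and the resulting bias can be as large as the standard error. A long list can contain such near ties at many scales and in many directions. We want to remove the bias without assuming anything about how the candidates are arranged.

### 1.2 Estimation with a List of Propensity Scores

There are $n$ observations with fixed covariates $\mathbf x_i$ and fixed outcomes $y_i^{(1)},y_i^{(0)}\in\mathbb R$. The assignments $z_i\in\{0,1\}$ are independent with $\Pr(z_i=1)=p_i$, and we observe $y_i^{(z_i)}$. All we know about $\mathbf p$ is that it belongs to a list
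$$\mathcal P=\{\mathbf p^1,\dots,\mathbf p^M\}\subset[\eta,1-\eta]^n,\qquad M\ge2,\quad 0<\eta<1/2 .$$
Throughout, $C$ and $c$ are positive constants that depend only on $\eta$. For $I\subseteq[n]$, let
$$\tau_I=\frac1n\sum_{i\in I}\big(y_i^{(1)}-y_i^{(0)}\big).$$
The average effect on $I$ is $n\tau_I/|I|$. An estimator is *list-unbiased* for $\tau_I$ if its expectation equals $\tau_I$ for every $\mathbf p\in\mathcal P$ and all outcomes.

Given functions $f^{(1)},f^{(0)}$, define the residuals $r_i^{(b)}=y_i^{(b)}-f^{(b)}(\mathbf x_i)$. Our estimators have the doubly robust form
$$\hat\tau=\frac1n\sum_{i\in I}\Big(W_i^{(1)}r_i^{(1)}-W_i^{(0)}r_i^{(0)}+f^{(1)}(\mathbf x_i)-f^{(0)}(\mathbf x_i)\Big).\tag{1}$$
Each *weight* $W_i^{(b)}$ is a function of $\mathbf z$ that vanishes unless $z_i=b$. With known scores, one would use $z_i/p_i$ and $(1-z_i)/(1-p_i)$. We compare against two quantities:
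$$V_{\mathbf p}(\mathbf r)=\frac1{n^2}\sum_{i\in I}\Big(r_i^{(1)}\sqrt{\tfrac{1-p_i}{p_i}}+r_i^{(0)}\sqrt{\tfrac{p_i}{1-p_i}}\Big)^2,\qquad
L_{\mathbf p}(\mathbf r)=\frac1{n^2}\sum_{i\in I}\Big(\tfrac{1-p_i}{p_i}(r_i^{(1)})^2+\tfrac{p_i}{1-p_i}(r_i^{(0)})^2\Big).$$
For fixed functions, $V_{\mathbf p}$ is the variance with known scores. It is the first term in Theorem 1 of [WM24]. The quantity $L_{\mathbf p}$ is the expected doubly weighted loss that Double-Double minimizes (see also [CTD09]).

### 1.3 Related Work

Exactly unbiased regression adjustment has been developed for known assignment probabilities [AM13, WG18, WM24]. For unknown scores, Karapakula [Kar23] notes the obstruction above and turns to unbiased set-valued estimators within strata. Heng, Shen, and Guo [HSG26] study design-based confidence sets with estimated scores.

The closest goal to ours is *multiple robustness* [HW13, CY14], under which an estimator is consistent if any one of several propensity models is correct. Those candidates may be parametric families, while ours are fully specified. On the other hand, those guarantees are asymptotic, for random samples and a fixed number of models. Ours give zero bias in a fixed population with nearly $n$ candidates. Estimating the scores is also known to reduce asymptotic variance [HIR03]. For a $d$-dimensional logistic model, Su et al. [SMDW23] remove the leading bias and obtain root-$n$ inference when $n\gtrsim d^{3/2}$. We know of no earlier variance guarantee for exact unbiasedness over an arbitrary list.

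Our proofs borrow several ideas. Theorem 1 adapts the dimension argument of Gordon and Schulman [GS21] for mixtures of product distributions. Quantitative bounds in that literature require separated components [GMRS21], which we cannot assume. Lemma 6 is inspired by correlation rounding [RT12] and its quantum version [BH13], which make a typical small group of coordinates nearly independent. We need a different conclusion: an error that is $O(\log M)$ after summing over all coordinates. We also use an iteration for subharmonic functions due to Domar [Dom57] and the sampling argument of Cohen et al. [CLM+15]. Expanding a reciprocal with independent data is familiar from higher-order influence functions [RLTV08].

### 1.4 Our Contributions

We make three contributions.

1. We show that a list-unbiased estimator always exists after setting aside $M-1$ observations, and that this number is sharp.
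2. We show that setting aside $\tilde O(M/\epsilon)$ observations gives a list-unbiased estimator with standard deviation at most $\sqrt{V_{\mathbf p}}+\sqrt{\epsilon L_{\mathbf p}}$. This is our main result. Its weights can be combined with split training and any learner.
3. We show that every estimator with this guarantee must set aside $\Omega(\min\{n,M/\epsilon\})$ observations on some list.

## 2 Existence of Unbiased Estimators

Some observations may have to be set aside. If two candidates disagree only about observation $i$, then the rest of the data says nothing about how to weight it. Our first theorem limits the damage. The set $I$ depends only on the list, so the target is fixed before any data are seen, much as when one trims on a known propensity score [CHIM09].

**Theorem 1.** *For every list, there is a set $I$ with $n-|I|\le M-1$ and a list-unbiased estimator of $\tau_I$. For some lists, every set $I$ that admits such an estimator has $n-|I|\ge\min\{n,M-1\}$.*

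Appendix A contains the proof. The estimator it produces is not useful, because all of its weights are computed from the same $M-1$ assignments. For the two candidates in Section 1.1, a single assignment decides whether every treated observation gets weight about $0$ or about $4$. The variance does not even tend to zero.

## 3 Variance Analysis

Setting aside slightly more observations recovers the variance available with known scores.

**Theorem 2.** *For every list and every $\epsilon\in(0,1)$, there are weights and a set $I$, depending only on $\mathcal P$ and $\epsilon$, with*
$$n-|I|\le C\,\frac M\epsilon\log^4\frac M\epsilon\tag{2}$$
*and the following property. For all fixed functions $f^{(1)},f^{(0)}$, the estimator (1) is list-unbiased for $\tau_I$. For every $\mathbf p\in\mathcal P$ and all outcomes,*
$$\sqrt{\operatorname{Var}_{\mathbf p}[\hat\tau]}\le\sqrt{V_{\mathbf p}(\mathbf r)}+\sqrt{\epsilon L_{\mathbf p}(\mathbf r)}.\tag{3}$$

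If $M=o(n/\log^4n)$, we can let $\epsilon\to0$ while setting aside a vanishing fraction of the population. If also $\sum_{i\in I}r_i^{(1)}r_i^{(0)}\ge0$, then $L_{\mathbf p}\le V_{\mathbf p}$ and the variance is at most $(1+o(1))V_{\mathbf p}$.

Algorithm 1 describes the weights, and Appendices B–D prove the theorem. A *pilot* on a set of observations is the candidate that fits their assignments with the least squared error.

---

**Algorithm 1: List-Unbiased Weights**

**Input:** List $\mathcal P$, accuracy $\epsilon$, assignments $\mathbf z$.

Without looking at $\mathbf z$, split $[n]$ into two halves, split each half into parts $S,S',T,N_1,\dots,N_K$, and choose $I$ (Appendix D).

**For** each half $F$ and each $i\in I\cap F$, using the parts of the *other* half:

1. From $S'\cup T$, compute a rough unbiased estimate $w_{i,0}$ of $1/p_i$.
2. For $k=1,\dots,K$, compute an unbiased estimate $\hat p_{i,k}$ of $p_i$ from $N_k$, and set $w_{i,k}=1+(1-\hat p_{i,k})w_{i,k-1}$.
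3. Let $\boldsymbol\pi$ be the pilot on $S$. Compute an unbiased estimate $\hat p_i$ of $p_i$ by regression on $F\setminus\{i\}$, weighted according to $\boldsymbol\pi$.
4. Set
$$W_i^{(1)}=z_i\left(\frac1{\pi_i}+\Big(1-\frac{\hat p_i}{\pi_i}\Big)w_{i,K}\right).$$
5. Obtain $W_i^{(0)}$ by exchanging treatment and control.

---

**Rough Reciprocals.** Step 1 is the hard step. Unbiasedness imposes $M$ linear equations on $w_{i,0}$, and they become singular as candidates approach one another. We prove that for all but $O(M\log^4M)$ observations, they nevertheless have a solution with second moment $O(M^5)$.

**Variance Reduction.** The reciprocal $1/p_i$ is the fixed point of the contraction $w\mapsto1+(1-p_i)w$. Each round of Step 2 preserves unbiasedness and shrinks the inherited error, so $K=O(\log(M/\epsilon))$ rounds suffice. The remaining errors can still be correlated across observations. Step 4 multiplies them by the pilot's errors, whose expected squares sum to only $O(\log M)$.

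Next we show that (2) is tight up to the logarithmic factor, even among nonlinear estimators.

**Theorem 3.** *For all $n$, $M$, $\eta$, and $\epsilon$, there is a list with the following property. If any estimator is list-unbiased for $\tau_I$ and satisfies (3) with $\mathbf r=\mathbf y$ for all outcomes, then*
$$n-|I|\ge\min\Big\{n,\frac{M-1}{2\epsilon}\Big\}.$$

The proof is in Appendix A. In particular, the second term of (3) cannot be dropped.

**Split Training.** Fix any partition of $[n]$ into folds $S_1,S_2$. Apply Theorem 2 to the restriction of the list to each fold, and let $I$ be the union of the two resulting sets. On each fold, use functions learned from the other fold. Write $\hat{\mathbf r}$ for the resulting residuals.

**Corollary 4.** *For any learner with square-integrable predictions, this estimator is list-unbiased for $\tau_I$, and*
$$\sqrt{\operatorname{Var}_{\mathbf p}[\hat\tau]}\le\sqrt2\Big(\sqrt{\mathbb EV_{\mathbf p}(\hat{\mathbf r})}+\sqrt{\epsilon\,\mathbb EL_{\mathbf p}(\hat{\mathbf r})}\Big).$$
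*If $\mathbf r$ denotes the residuals of any fixed functions, then also*
$$\sqrt{\operatorname{Var}_{\mathbf p}[\hat\tau]}\le\sqrt{V_{\mathbf p}(\mathbf r)}+\sqrt{\epsilon L_{\mathbf p}(\mathbf r)}+4\sqrt{\mathbb EL_{\mathbf p}(\hat{\mathbf r}-\mathbf r)}.$$

The factor $\sqrt2$ arises with known scores too, since the second variance term of [WM24] can equal the first. For example, take two observations with scores $1/2$ and zero outcomes, and let each be predicted by the other's value of $2z-1$. The second bound shows that the factor disappears when the learned functions converge.

**The Whole Population.** The observations set aside can be brought back.

**Corollary 5.** *In the setting of Theorem 2, the following hold.*

*(a) Giving pilot weights to the observations outside $I$ yields an estimator of $\tau_{[n]}$. Its root mean squared error is at most the right side of (3) plus $C\|\mathbf r\|_\infty\sqrt{(n-|I|)\log M}/n$.*

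*(b) Suppose each profile $(p_i^1,\dots,p_i^M)$ is shared by at least $(n-|I|)/\epsilon$ observations. Then $\tau_{[n]}$ itself has a list-unbiased estimator. It satisfies (3) with the sums taken over $[n]$ and the right side divided by $1-\epsilon$.*

For bounded residuals and $M=o(n/\log^5n)$, letting $\epsilon\to0$ slowly makes the extra error in (a) $o(1/\sqrt n)$. Both corollaries are proved in Appendix E.

## 4 Limitations and Conclusion

Our results describe what is statistically possible, and we have not run experiments. The constants are large and depend on $\eta$, and the weights can be negative. Step 1 uses the exact distribution of a pilot under each candidate, which we do not know how to compute in polynomial time. We also give no guarantee when the true scores are missing from the list. An efficient construction and the removal of the logarithms in (2) are natural next steps.

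Exact unbiasedness does not require known propensity scores. An arbitrary list of $o(n/\log^4n)$ candidates can replace them, at the cost of a vanishing fraction of the population and a vanishing correction to the variance. With $n+1$ candidates, there may be no observation whose effect can be estimated without bias.

## A Existence and Lower Bounds

*Proof of the first part of Theorem 1.* View a function of $\mathbf p\in\mathcal P$ as a vector in $\mathbb R^M$. For $T\subseteq[n]$, let $\mathcal E_T$ be the space of expectations of statistics of $\mathbf z_T$. It is spanned by the products $\prod_{j\in J}p_j$ with $J\subseteq T$. Hence $\mathcal E_{T\cup\{i\}}=\mathcal E_T+p_i\mathcal E_T$ for $i\notin T$.

Start from $T=\emptyset$, where the dimension is 1, and add an index whenever doing so increases the dimension. We stop with $|T|\le M-1$ and $p_i\mathcal E_T\subseteq\mathcal E_T$ for all $i\notin T$. Multiplication by $p_i$ and by $1-p_i$ are injective, so each maps $\mathcal E_T$ onto itself. Since $1\in\mathcal E_T$, both $1/p_i$ and $1/(1-p_i)$ have unbiased estimators based on $\mathbf z_T$. Multiplying these by $z_i$ and $1-z_i$ gives weights with mean 1. Thus (1) is list-unbiased with $I=[n]\setminus T$. $\square$

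*Proof of the second part of Theorem 1 and of Theorem 3.* Choose $M-1$ disjoint blocks, each of size at most $k$, that cover $\min\{n,(M-1)k\}$ observations. Let $\mathbf p^1$ be constant at $1/2$. For each block, add the candidate that lowers the scores on that block to $1/2-\delta$, where $\delta=\min\{1/2-\eta,1/(2\sqrt k)\}$.

Suppose $\hat\tau$ is list-unbiased for $\tau_I$ and some $i\in I$ lies in a block. Set the outcomes of all other observations to zero. Then
$$n\hat\tau=z_iG_1(y_i^{(1)})+(1-z_i)G_0(y_i^{(0)}),$$
where each $G_b(y)$ is a function of $\mathbf z_{-i}$ and any internal randomness. Subtracting the unbiasedness equations for the outcomes $(1,0)$ and $(0,0)$ gives
$$\mathbb E_{\mathbf p}[G_1(1)-G_1(0)]=1/p_i\qquad\text{for all }\mathbf p\in\mathcal P.\tag{4}$$
If $k=1$, two candidates give $\mathbf z_{-i}$ the same distribution but have different $p_i$. This contradicts (4) and proves Theorem 1.

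For Theorem 3, take $k=\lceil1/(2\epsilon)\rceil$. At the outcomes $(0,0)$, the bound (3) forces $G_1(0)=0$ almost surely. At the outcomes $(1,-1)$, we have $V_{\mathbf p^1}=0$ and $L_{\mathbf p^1}=2/n^2$. Conditioning on $z_i$ then shows that $\operatorname{Var}_{\mathbf p^1}[G_1(1)]\le4\epsilon$.

Now compare $\mathbf p^1$ with the candidate for the block of $i$. By (4), the mean of $G_1(1)$ changes by at least $4\delta$. The likelihood ratio of $\mathbf z_{-i}$ has variance at most $(1+4\delta^2)^{k-1}-1\le8\delta^2(k-1)$. Cauchy–Schwarz, as in [CR51], gives
$$16\delta^2\le4\epsilon\cdot8\delta^2(k-1).$$
So $k-1\ge1/(2\epsilon)$, a contradiction. Therefore $I$ misses every block. $\square$

## B Slicing a Tensor of Low Rank

In this appendix, all norms are Euclidean (Frobenius). We show that a sum of few product tensors can be sliced so that each factor nearly splits off in turn. The total error does not depend on the number of factors or on cancellation among the summands.

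**Lemma 6.** *Let $\mathcal H$ be a finite-dimensional Hilbert space, and let $\Psi\in(\mathbb C^2)^{\otimes t}\otimes\mathcal H$ be a sum of $M$ product tensors. There are $\delta_1,\dots,\delta_t\ge0$ with*
$$\sum_j\delta_j\le C_0\|\Psi\|^2\log M,$$
*where $C_0$ is an absolute constant, such that the following holds for each $j$. Some isometry $(\mathbb C^2)^{\otimes(j-1)}\to\mathbb C^\Omega$, applied to the first $j-1$ factors, turns $\Psi$ into slices*
$$\Psi_\omega=u_\omega\otimes X_\omega+u'_\omega\otimes Y_\omega\quad(\omega\in\Omega),\qquad\sum_\omega\|Y_\omega\|^2=\delta_j .$$
*Here $u_\omega,u'_\omega$ is an orthonormal basis of the $j$th factor.*

*Proof.* By the singular value decomposition, write $\Psi=u\otimes X+u'\otimes Y$. Here $u,u'$ is an orthonormal basis of the first factor, $X\perp Y$, and $\|Y\|\le\|X\|$. Define the six *children* of $\Psi$ to be
$$\frac X{\sqrt5},\qquad\frac{X+\zeta Y/8}{\sqrt5}\quad(\zeta=\pm1,\pm\mathrm i),\qquad\sqrt{\frac{79}{80}}\,Y .$$
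They are the slices produced by an isometry $\mathbb C^2\to\mathbb C^6$, and each is again a sum of $M$ product tensors. Repeat the construction on each child. Let $\delta_j$ be the sum of $\|Y\|^2$ over the tensors at depth $j-1$.

For a positive semidefinite $\sigma$ with trace 1, let $H(\sigma)=-\operatorname{tr}\sigma\log\sigma$. For a subset $R$ of the $\mathbb C^2$ factors, flatten $\Psi/\|\Psi\|$ into a matrix $Z$ with rows indexed by those factors. Let $\Theta(\Psi)$ be $\|\Psi\|^2$ times the average of $H(ZZ^*)$ over all subsets $R$, and let $\Theta(0)=0$. Every flattening has rank at most $M$, so $0\le\Theta(\Psi)\le\|\Psi\|^2\log M$. The lemma follows by telescoping once we show
$$\Theta(\Psi)-\sum_{\text{children }\Psi'}\Theta(\Psi')\ge\|Y\|^2/C_0 .\tag{5}$$

Assume $\|\Psi\|=1$, and fix a subset $R$ that omits the first factor. Flatten $X$ and $Y$ along $R$, padding with zeros to make them square. Write the nonzero children as $\sqrt{q_k}Z_k$ with $\|Z_k\|=1$. Then
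$$\sigma:=XX^*+YY^*=\sum_kq_kZ_kZ_k^*,\qquad\sigma':=X^*X+Y^*Y=\sum_kq_kZ_k^*Z_k .$$
The entropies of $\Psi$ along $R$ and $R\cup\{1\}$ are $H(\sigma)$ and $H(\sigma')$. So the left side of (5) is the average over $R$ of $\chi/2$, where
$$\chi=H(\sigma)+H(\sigma')-2\sum_kq_kH(Z_kZ_k^*).$$

First, we show that small $\chi$ makes the first five children nearly equivalent under unitaries on either side. The scalar inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, applied in the two eigenbases, gives
$$\operatorname{tr}\rho(\log\rho-\log\sigma)\ge\|\sqrt\rho-\sqrt\sigma\|^2$$
for positive semidefinite $\rho$ with trace 1. Since $H(Z_kZ_k^*)=H(Z_k^*Z_k)$, it follows that
$$\chi\ge\sum_kq_k\Big(\big\|\sqrt{Z_kZ_k^*}-\sqrt\sigma\big\|^2+\big\|\sqrt{Z_k^*Z_k}-\sqrt{\sigma'}\big\|^2\Big).$$
The first five children have $q_k\ge1/10$. Their matrices $\sqrt{Z_k^*Z_k}$ are therefore within $\sqrt{20\chi}$ of one another, and so are their matrices $\sqrt{Z_kZ_k^*}$.

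Let $\phi=X/\|X\|$, $\psi=Y/(8\|X\|)$, and $s=\|\psi\|\in[\|Y\|/8,1/8]$. After normalization, these five children are $\phi$ and $(\phi+\zeta\psi)/\sqrt{1+s^2}$. The latter is within $s^2/2\le s/16$ of $\phi+\zeta\psi$. Put $e=\sqrt{20\chi}+s/16$. Polar decomposition gives operators $U_\zeta$ and $U'_\zeta$ with
$$\|U_\zeta\phi-\phi-\zeta\psi\|\le e,\qquad\|U'_\zeta\phi-\phi-\zeta\psi\|\le e,\tag{6}$$
where $U_\zeta$ multiplies by a unitary on the left and $U'_\zeta$ multiplies by a unitary on the right.

Next, we use the fact that left and right multiplications commute. By (6), $\|(2-U_1-U'_{-1})\phi\|\le2e$. Complex numbers $a,b$ of modulus 1 satisfy $|2-a-b|\ge1-\operatorname{Re}a\ge0$. Diagonalizing $U_1$ and $U'_{-1}$ together thus gives $\|(1-\operatorname{Re}U_1)\phi\|\le2e$, where $\operatorname{Re}U$ and $\operatorname{Im}U$ denote the Hermitian operators with $U=\operatorname{Re}U+\mathrm i\operatorname{Im}U$. Combining this with (6), and arguing in the same way for $U'_{\mathrm i}$ and $U_{-\mathrm i}$, we obtain
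$$\|\mathrm i(\operatorname{Im}U_1)\phi-\psi\|\le3e,\qquad\|\mathrm i(\operatorname{Im}U'_{\mathrm i})\phi-\mathrm i\psi\|\le3e .$$
The vectors $\mathrm i(\operatorname{Im}U_1)\phi$ and $\mathrm i(\operatorname{Im}U'_{\mathrm i})\phi$ have a real inner product, because the two Hermitian operators commute. The inner product of $\psi$ and $\mathrm i\psi$ is imaginary with modulus $s^2$. Hence $s^2\le6es+9e^2$, which forces $e\ge s/8$. We conclude that $\sqrt{20\chi}\ge s/16\ge\|Y\|/128$, which proves (5). $\square$

## C Rough Reciprocals

Let $Q$ be an $M\times M$ matrix with nonnegative entries and rows summing to 1. Later, $Q_{ab}$ will be the probability that a pilot selects $\mathbf p^b$ when $\mathbf p^a$ is true. For $T\subseteq[n]$ and $a\in[M]$, define
$$\Phi_a^T=\bigoplus_{b=1}^MQ_{ab}\bigotimes_{j\in T}\Big(1,\frac{p_j^a-p_j^b}8\Big).$$

**Lemma 7.** *For every $Q$ and $T$, all but $CM\log^4M$ indices $j\in T$ have the following property. There is a real vector $\theta$ with $\|\theta\|\le CM^{3/2}$ and*
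$$\langle\theta,\Phi_a^{T\setminus\{j\}}\rangle=1/p_j^a\qquad\text{for all }a,$$
*and there is another such vector for $1/(1-p_j^a)$.*

We call the remaining indices *exceptional* for $(Q,T)$.

*Proof.* Replacing each $\mathbf p^a$ by $1-\mathbf p^a$ only changes signs of coordinates, so it suffices to treat $1/p_j^a$.

Let $\mathcal F$ be the complex span of the vectors $\Phi_a^T$, and let $J_b$ map a vector of $\mathcal F$ to its $b$th block. The range of $J_b$ lies in the span of $M$ product vectors. So $J_b$, viewed in $(\mathbb C^2)^{\otimes T}\otimes\mathcal F^*$, is a sum of $M$ product tensors. Also $\sum_b\|J_b\|_F^2=\dim\mathcal F\le M$. Apply Lemma 6 to each $J_b$ and add the resulting errors over $b$. This gives $\sum_j\delta_j\le C_0M\log M$. Hence all but $CM\log^4M$ indices satisfy
$$\delta_j\le c/\log^3M,\tag{7}$$
for a constant $c$ chosen below. Fix such a $j$. Let $\omega$ range over the slices of all blocks, and view $X_\omega,Y_\omega$ as linear maps on $\mathcal F$. Then $\sum_\omega\|X_\omega\|_F^2\le M$ and $\sum_\omega\|Y_\omega\|_F^2=\delta_j$.

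Let $G=\operatorname{diag}(p_j^1,\dots,p_j^M)$. For $\lambda\in\mathbb C^M$, put
$$v=\sum_a\lambda_a\Phi_a^T,\qquad\|\lambda\|_*=\Big\|\sum_a\lambda_a\Phi_a^{T\setminus\{j\}}\Big\|\le\|v\| .$$
Our goal is to bound $G^{-1}$ in the seminorm $\|\cdot\|_*$. We first bound $(G-\zeta)^{-1}$ for most small complex $\zeta$ and then pass to $\zeta=0$.

**Most shifts.** Let $|\zeta|\le\eta/2$. In block $b$, apply the functional $(x_0,x_1)\mapsto(p_j^b-\zeta)x_0+8x_1$ to factor $j$. This sends $\Phi_a^T$ to $(p_j^a-\zeta)\Phi_a^{T\setminus\{j\}}$, and it commutes with isometries on other factors. Let $\alpha_\omega$ and $\beta_\omega$ be its values at $u_\omega$ and $u'_\omega$. Then $|\beta_\omega|\le9$, and
$$\|v\|^2=\sum_\omega\big(\|X_\omega v\|^2+\|Y_\omega v\|^2\big),\qquad\|(G-\zeta)\lambda\|_*^2=\sum_\omega\|\alpha_\omega X_\omega v+\beta_\omega Y_\omega v\|^2 .$$
Fix $\rho\in(0,1)$. Solving for $X_\omega v$ on the slices with $|\alpha_\omega|>\rho$ gives
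$$\|v\|^2\le\frac2{\rho^2}\|(G-\zeta)\lambda\|_*^2+Z(\zeta)\|v\|^2,\tag{8}$$
where
$$Z(\zeta)=\delta_j+\sum_{|\alpha_\omega|\le\rho}\|X_\omega\|_F^2+\sum_{|\alpha_\omega|>\rho}\frac{162\,\|Y_\omega\|_F^2}{|\alpha_\omega|^2}.$$
Call $\zeta$ *good* if $Z(\zeta)\le1/2$. For good $\zeta$, (8) implies
$$\|\lambda\|_*\le\frac2\rho\|(G-\zeta)\lambda\|_*\qquad\text{for all }\lambda.\tag{9}$$

Draw $\zeta$ uniformly from the disc $|\zeta|\le\eta/2$. If the first coordinate of $u_\omega$ has modulus at most $1/2$, then $|\alpha_\omega|>1$. Otherwise $\alpha_\omega$ is affine in $\zeta$, with slope of modulus at least $1/2$. In both cases, $\Pr(|\alpha_\omega|\le x)\le16x^2/\eta^2$ for $x\le1$. Integrating this bound gives
$$\mathbb E\big[|\alpha_\omega|^{-2}\mathbb 1_{|\alpha_\omega|>\rho}\big]\le C\log(e/\rho).$$
By Markov's inequality, the fraction $\gamma$ of the disc that is not good satisfies
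$$\gamma\le C\big(M\rho^2+\delta_j\log(e/\rho)\big).$$
Let $k=\lceil\log_2(M\log(6/\rho))\rceil$. Take $\rho=c_1/M$, with $c_1$ small enough that the first term in this bound is at most $1/(4k^2)$ for all $M\ge2$. Now $k$ and $\log(e/\rho)$ are $O(\log M)$. A small enough $c$ in (7) therefore ensures
$$\gamma k^2\le1/2.\tag{10}$$

**Every shift.** By (10), a good point $\zeta_0$ exists. By (9), the null space of $\|\cdot\|_*$ is invariant under $(G-\zeta_0)^{-1}$, and hence under $G$. We work in the quotient by this null space. It is a Hilbert space of dimension at most $M$, on which the eigenvalues of $G$ lie in $[\eta,1-\eta]$.

For $|\zeta|\le\eta/2$, consider
$$B=(G-\zeta)(G-\zeta_0)^{-1}=1-(\zeta-\zeta_0)(G-\zeta_0)^{-1}.$$
Its operator norm is at most $2/\rho$, and its eigenvalues have modulus at least $1/3$. The product of its singular values is $|\det B|$, so $\|B^{-1}\|\le(6/\rho)^M$. Define
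$$g(\zeta)=\max\Big\{0,\ \log\Big(\frac\rho2\|(G-\zeta)^{-1}\|\Big)\Big\}.$$
We have shown that $g\le M\log(6/\rho)\le2^k$ on the disc and that $g=0$ at good points. Moreover, $g$ is continuous and subharmonic, because the log-norm of a holomorphic matrix function is subharmonic.

Let $g_l$ be the maximum of $g$ on $|\zeta|\le l\eta/(2k)$. For $l<k$, the value of $g$ at any point of this set is at most its average over the surrounding disc of radius $\eta/(2k)$. By (10), $g$ vanishes on at least half of that disc. Hence $g_l\le g_{l+1}/2$, and $g(0)\le1$. That is, $\|G^{-1}\lambda\|_*\le CM\|\lambda\|_*$ for all $\lambda$.

**Duality.** The first coordinate of block $b$ of $\Phi_a^{T\setminus\{j\}}$ is $Q_{ab}$, and these sum to 1 over $b$. So $|\sum_a\lambda_a|\le\sqrt M\|\lambda\|_*$ for all $\lambda$. Applying this to $G^{-1}\lambda$ gives
$$\Big|\sum_a\frac{\lambda_a}{p_j^a}\Big|\le CM^{3/2}\Big\|\sum_a\lambda_a\Phi_a^{T\setminus\{j\}}\Big\| .$$
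Thus $\Phi_a^{T\setminus\{j\}}\mapsto1/p_j^a$ defines a linear functional of norm at most $CM^{3/2}$ on the real span of these vectors. Let $\theta$ be the vector that represents it. $\square$

## D Variance of Algorithm 1

We prove Theorem 2. Let $h=c\epsilon/\log M$ for a small constant $c$, and then let $K=\lceil C\log(M/\epsilon)\rceil$ for a large constant $C$. In particular, $h\le\eta$.

Let $\mathcal D$ be the span of the differences $\mathbf p^a-\mathbf p^b$. Call $i\in J$ *light in* $J$ if
$$v_i^2\le h\sum_{j\in J}v_j^2\qquad\text{for all }\mathbf v\in\mathcal D.$$
Leverage scores sum to the dimension, so at most $M/h$ elements of any set $J$ are not light in $J$.

**The partition.** Place each observation independently into one part of one half. Each of the six parts of type $S$, $S'$, or $T$ has probability $1/8$. Each of the $2K$ parts $N_k$ has probability $1/(8K)$.

Consider $i$ in a half $F$, and let $S,S',T,N_k$ be the parts of the other half. Let $Q_{ab}$ be the probability under $\mathbf p^a$ that the pilot on $S'$ selects $\mathbf p^b$, with ties broken by index. We put $i$ in $I$ if all of the following hold:

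- (a) $i$ is not exceptional for $(Q,T\cup\{i\})$.
- (b) $i$ is light in $N_k\cup\{i\}$ for every $k$.
- (c) $i$ is light in $F$.

Fix the placement of the other observations. Whether (a) fails is the same if $i$ lands in $F$ or in $T$, and landing in $F$ is four times as likely. So the expected number of failures of (a) in $F$ is four times the expected number of exceptional indices of $T$. In the same way, each $k$ contributes at most $4KM/h$ expected failures of (b). By Lemma 7,
$$\mathbb E[n-|I|]\le C\big(M\log^4M+K^2M/h\big)\le C\frac M\epsilon\log^4\frac M\epsilon .$$

Next we control the pilots. Let $\Delta=\mathbf p^b-\mathbf p^a$. Under $\mathbf p^a$, the pilot on $S$ selects $\mathbf p^b$ only if $\sum_{j\in S}\Delta_j(z_j-p_j^a)\ge\|\Delta_S\|^2/2$. By Hoeffding's inequality, this has probability at most $e^{-\|\Delta_S\|^2/2}$. Over the random partition,
$$\mathbb E\,e^{-\|\Delta_S\|^2/2}=\prod_j\Big(1-\tfrac18\big(1-e^{-\Delta_j^2/2}\big)\Big)\le e^{-\|\Delta\|^2/32}.$$
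So the sum of $e^{\|\Delta\|^2/32-\|\Delta_S\|^2/2}$ over all $a,b$ and all four pilot parts has expectation at most $4M^2$. By Markov's inequality, there is a partition for which (2) holds and every pilot $\boldsymbol\pi$ satisfies
$$\mathbb E_{\mathbf p}\,e^{\|\boldsymbol\pi-\mathbf p\|^2/32}\le16M^2\qquad\text{for all }\mathbf p\in\mathcal P.\tag{11}$$
Jensen's inequality then gives $\mathbb E_{\mathbf p}\|\boldsymbol\pi-\mathbf p\|^2\le C\log M$.

Fix this partition, a true $\mathbf p\in\mathcal P$, and a half $F$. From now on, $i$ ranges over $I\cap F$ and only $\mathbf z$ is random.

**Step 1.** By (a), Lemma 7 applied to $T\cup\{i\}$ gives a vector $\theta=(\theta_1,\dots,\theta_M)$. If the pilot on $S'$ selects $\mathbf p^b$, set
$$w_{i,0}=\Big\langle\theta_b,\ \bigotimes_{j\in T}\Big(1,\frac{z_j-p_j^b}8\Big)\Big\rangle .$$
By independence, its mean under $\mathbf p^a$ is $\langle\theta,\Phi_a^T\rangle=1/p_i^a$.

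Given $b$, factor $j$ has second moment matrix $\left(\begin{smallmatrix}1&x\\x&y\end{smallmatrix}\right)$, where $x=(p_j-p_j^b)/8$ and $y\le1/64$. Its operator norm is at most $1+2x^2\le e^{(p_j-p_j^b)^2/32}$. Operator norms multiply under tensor products, so (11) gives $\mathbb Ew_{i,0}^2\le16M^2\|\theta\|^2\le CM^5$.

**Step 2.** By (b), every $\mathbf v\in\mathcal D$ satisfies $v_i^2\le2h\sum_{j\in N_k}v_j^2$. So there are coefficients with $\sum_j\alpha_j^2\le2h$ and $v_i=\sum_{j\in N_k}\alpha_jv_j$ for all $\mathbf v\in\mathcal D$. Set
$$\hat p_{i,k}=p_i^1+\sum_{j\in N_k}\alpha_j(z_j-p_j^1).$$
This has mean $p_i$ and variance at most $h/2$, and it is independent of $w_{i,k-1}$. The errors $e_{i,k}=1-p_iw_{i,k}$ satisfy
$$e_{i,k}=(1-\hat p_{i,k})e_{i,k-1}+(\hat p_{i,k}-p_i).$$
By induction they have mean zero, so
$$\mathbb Ee_{i,k}^2\le\big((1-\eta)^2+h/2\big)\mathbb Ee_{i,k-1}^2+h/2\le(1-\eta)\,\mathbb Ee_{i,k-1}^2+h/2 .$$
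Write $e_i=e_{i,K}$. Our choice of $K$ makes $(1-\eta)^K\,\mathbb Ee_{i,0}^2\le h$. Hence
$$\mathbb Ee_i=0,\qquad\mathbb Ee_i^2\le Ch .\tag{12}$$

**Step 3.** Let $\boldsymbol\pi$ be the pilot on $S$, and let $g_i=1-p_i/\pi_i$. By (11) and (c),
$$|g_i|\le C|\pi_i-p_i|,\qquad\mathbb E\sum_ig_i^2\le C\log M,\qquad\mathbb E\max_i(\pi_i-p_i)^2\le Ch\log M.\tag{13}$$
For a candidate $\mathbf q$, let $D(\mathbf q)$ be the diagonal matrix indexed by $F$ with entries $q_j(1-q_j)$ for $j\in I$ and $1/4$ for $j\notin I$. Let the columns of $X$ be an orthonormal basis for the restriction of $\mathcal D$ to $F$. Define the weighted projection
$$P(\mathbf q)=X\big(X^\top D(\mathbf q)^{-1}X\big)^{-1}X^\top D(\mathbf q)^{-1}.$$
The diagonal entries of $D(\mathbf q)$ lie in $[\eta/2,1/4]$. So $\|P(\mathbf q)\|\le C$, and $P$ is a $C$-Lipschitz function of $D$ in operator norm. By (c), $|(P(\mathbf q)\mathbf v)_i|\le\sqrt h\,\|P(\mathbf q)\mathbf v\|$ for all $\mathbf v\in\mathbb R^F$. Thus row $i$ of $P(\mathbf q)$ has norm at most $C\sqrt h\le1/2$.

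Define a matrix $A$, with rows $i\in I\cap F$ and columns $j\in F$, by
$$A_{ii}=0,\qquad A_{ij}=\frac{P(\boldsymbol\pi)_{ij}}{1-P(\boldsymbol\pi)_{ii}}\quad(j\ne i).$$
Then $(A\mathbf v_F)_i=v_i$ for all $\mathbf v\in\mathcal D$. With $\boldsymbol\xi=\mathbf z_F-\mathbf p_F$, the estimate in Step 3 is
$$\hat p_i=\pi_i+\sum_jA_{ij}(z_j-\pi_j)=p_i+(A\boldsymbol\xi)_i .$$
The matrix $A$ is within $C\sqrt h$ of the corresponding rows of $P(\boldsymbol\pi)$ in operator norm. Let $\bar P$ consist of the corresponding rows of $P(\mathbf p)$. By (13) and the Lipschitz bound,
$$\|A\|\le C,\qquad\sum_jA_{ij}^2\le Ch,\qquad\mathbb E\|A-\bar P\|^2\le Ch\log M.\tag{14}$$

**Step 4.** Put $m_i=(1-g_i)(1-e_i)$. Substituting $1/\pi_i=(1-g_i)/p_i$, $w_{i,K}=(1-e_i)/p_i$, and $z_i=p_i+\xi_i$ gives
$$\begin{aligned}W_i^{(1)}-1={}&\frac{\xi_i-(\bar P\boldsymbol\xi)_i}{p_i}\\&-g_ie_i-\frac{g_ie_i\xi_i}{p_i}+\frac{(1-m_i)(A\boldsymbol\xi)_i}{p_i}+\frac{((\bar P-A)\boldsymbol\xi)_i}{p_i}-\frac{m_i\xi_i(A\boldsymbol\xi)_i}{p_i^2}.\end{aligned}\tag{15}$$
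The three collections $(\mathbf g,A)$, $\mathbf e$, and $\boldsymbol\xi$ depend on disjoint sets of assignments, so they are independent. Since $\mathbf e$ and $\boldsymbol\xi$ have mean zero and $A_{ii}=0$, every term of (15) has mean zero.

Multiply (15) by $r_i=r_i^{(1)}$ and sum over $i$. We bound the second moments of the five sums that come from the second line, using (12)–(14).

1. By Cauchy–Schwarz and independence, the first is at most $\mathbb E[\sum_ig_i^2]\sum_ir_i^2\,\mathbb Ee_i^2$.
2. By conditioning on the other half, the second is at most $C\sum_ir_i^2\,\mathbb Ee_i^2$.
3. The third is at most $C\sum_ir_i^2\,\mathbb E(1-m_i)^2$, where $1-m_i=g_i+(1-g_i)e_i$.
4. The fourth is at most $C\,\mathbb E\|A-\bar P\|^2\sum_ir_i^2$.
5. The fifth sum is a quadratic form in $\boldsymbol\xi$ with zero diagonal. Its second moment is at most $C\,\mathbb E\sum_{i,j}r_i^2m_i^2A_{ij}^2$.

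Each of these is at most $Ch\log M\sum_ir_i^2$.

Exchanging treatment and control replaces $p_i$ by $1-p_i$ and $\boldsymbol\xi$ by $-\boldsymbol\xi$, and leaves $A$ and $\bar P$ unchanged. So all weights have mean 1. The identity
$$n(\hat\tau-\tau_I)=\sum_{i\in I}\Big((W_i^{(1)}-1)r_i^{(1)}-(W_i^{(0)}-1)r_i^{(0)}\Big)\tag{16}$$
now shows that $\hat\tau$ is list-unbiased.

The remainder terms from both arms and both halves have a sum with second moment at most $Ch\log M\cdot n^2L_{\mathbf p}(\mathbf r)$. By our choice of $h$, this is at most $\epsilon n^2L_{\mathbf p}(\mathbf r)$.

The main terms from $F$ sum to $\mathbf u^\top(\mathrm{Id}-P(\mathbf p))\boldsymbol\xi$, where $u_i=r_i^{(1)}/p_i+r_i^{(0)}/(1-p_i)$ on $I\cap F$ and $u_i=0$ elsewhere. The covariance of $\boldsymbol\xi$ is at most $D(\mathbf p)$. Also, $(\mathrm{Id}-P(\mathbf p))^\top$ is an orthogonal projection for the inner product defined by $D(\mathbf p)$. So this sum has variance at most $\sum_{i\in I\cap F}p_i(1-p_i)u_i^2$. The main terms of the two halves are independent, so their total has variance at most $n^2V_{\mathbf p}(\mathbf r)$. Minkowski's inequality gives (3). $\square$

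## E Split Training and the Whole Population

*Proof of Corollary 4.* Condition on the other fold and on the learner's randomness. The residuals on $S_j$ are then fixed, so Theorem 2 applies to that fold. Its contribution to $\hat\tau-\tau_I$ has mean zero and $L^2$ norm at most $\sqrt{\mathbb EV_j(\hat{\mathbf r})}+\sqrt{\epsilon\,\mathbb EL_j(\hat{\mathbf r})}$, where $V_j$ and $L_j$ are the parts of $V_{\mathbf p}$ and $L_{\mathbf p}$ from $S_j$. Adding the folds and using $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ gives the first bound.

For the second bound, note that (16) is linear in the residuals, and write $\hat{\mathbf r}=\mathbf r+(\hat{\mathbf r}-\mathbf r)$. The contributions of $\mathbf r$ from the two folds are independent, so their sum satisfies (3). The first bound applies to $\hat{\mathbf r}-\mathbf r$. Since $V_{\mathbf p}\le2L_{\mathbf p}$, it gives the constant $\sqrt2(\sqrt2+1)<4$. $\square$

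*Proof of Corollary 5.* For (a), give $i\notin I$ the weights $z_i/\pi_i$ and $(1-z_i)/(1-\pi_i)$, where $\boldsymbol\pi$ is a pilot from the other half. We have
$$\frac{z_i}{\pi_i}-1=\frac{z_i-p_i}{\pi_i}+\frac{p_i-\pi_i}{\pi_i}.$$
Within each half, the first terms are conditionally independent with mean zero. The second terms are controlled by Cauchy–Schwarz and (11). The control weights are treated in the same way. So the added error has second moment at most $C\|\mathbf r\|_\infty^2(n-|I|)\log M/n^2$.

For (b), let $\sigma$ be a uniformly random permutation of $[n]$ that preserves profiles. Relabeling by $\sigma$ gives a set $I^\sigma$ and weights $W^\sigma$ that also satisfy Theorem 2. By assumption, $q_i=\Pr(i\in I^\sigma)\ge1-\epsilon$. The weights $\mathbb E_\sigma[\mathbb 1_{i\in I^\sigma}W_i^\sigma]/q_i$ have mean 1 for every $i\in[n]$. Their error is the average over $\sigma$ of the errors (16) with residuals $r_i^{(b)}/q_i$. The claim follows from (3) and Minkowski's inequality. $\square$
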